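\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,mathtools}
\usepackage{cite}

\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bdelta}{\boldsymbol{\delta}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\LNP}{\Lambda_{\mathrm{NP}}}
\newcommand{\LB}{\Lambda_{\mathrm{B}}}
\newcommand{\KB}{K_{\mathrm{B}}}
\newcommand{\defeq}{\vcentcolon=}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}

\begin{document}

\title{Optimal Quantization Loss in Distributed Hypothesis Testing with Entangled Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
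\maketitle

\begin{abstract}
Simple $M$-ary hypothesis testing is studied in a network where each of many sensors makes a classical observation and sends one of $D$ classical symbols to a fusion center. With any randomization among local decision rules, quantization lowers the error exponents of continuous models by at least order $D^{-2/(M-1)}$. It is proved that if randomization is replaced by shared entanglement, the optimal loss becomes $\exp(-\Theta(D^{1/(M-1)}))$ for bounded log-likelihood ratios and $\exp(-\Theta(D^{2/(3(M-1))}))$ for signals in Gaussian noise. A loss of $\epsilon$ therefore costs order $\log\log(1/\epsilon)$ bits per sensor instead of $\log(1/\epsilon)$, and this number is determined up to an additive constant. In the bounded case, one sensor design matches all $M(M-1)$ error exponents of every centralized rule to this accuracy. The converse allows entanglement of any finite dimension, shared also with the fusion center. It further shows that the loss is zero if and only if the likelihood ratio vector takes at most $D$ values.
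\end{abstract}

\section{Problem Statement}\label{sec:prob}

Suppose that $n$ sensors observe $\bY=(Y_1,\ldots,Y_n)$, one component each, and that one of the hypotheses
\begin{equation}
\calH_j:\ Y_1,\ldots,Y_n \text{ are independent with density } f_j,\qquad j=0,\ldots,M-1,
\end{equation}
is true. The densities have a common support and do not depend on $n$. We write $P_j$ and $\bbE_j$ for probability and expectation under $\calH_j$. Put $d\defeq M-1$ and, for $j=1,\ldots,d$,
\begin{equation}
\ell_j\defeq\log\frac{f_j}{f_0},\qquad S_j\defeq\sum_{k=1}^n\ell_j(Y_k),\qquad K_j\defeq-\bbE_0[\ell_j(Y_1)].
\end{equation}
The divergences $K_j$ are assumed finite, and $\ell\defeq(\ell_1,\ldots,\ell_d)$. A decision rule $\bdelta$ selects $\calH_i$ with probability $\delta_i(\by)$. Its performance is given by $p_{ij}\defeq\bbE_j[\delta_i(\bY)]$, and $\bp(\bdelta)$ is the vector of the $p_{ij}$ with $i\neq j$.

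Dulek, Ozturk, and Gezici \cite{DOG} showed that any criterion expressed through $\bp(\bdelta)$ can be optimized by randomizing among a few rules of Bayes form. They noted that their framework also describes the local rules in distributed detection; see also \cite{Tsi93}. Such randomization requires the sensors to share a random variable in advance. We ask what can be achieved if they share a quantum state instead, while the observations and the messages remain classical.

A \emph{$D$-ary protocol} starts from a density matrix $\rho$ on $n+1$ finite-dimensional systems, one at each sensor and one at the fusion center. The state is independent of the hypothesis and of $\bY$, and its dimension is unrestricted. Sensor $k$ performs a measurement $\{A_k^a(y_k)\}_{a=1}^D$, i.e., a family of positive semidefinite matrices with sum $I$, and sends the outcome $a_k$. Given $\ba=(a_1,\ldots,a_n)$, the fusion center decides by a measurement $\{F_{\ba}^i\}_{i=0}^{M-1}$. The resulting rule is
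\begin{equation}\label{eq:protocol}
\delta_i(\by)=\sum_{\ba}\tr\big[\rho\,\big(A_1^{a_1}(y_1)\otimes\cdots\otimes A_n^{a_n}(y_n)\otimes F^i_{\ba}\big)\big].
\end{equation}
If all the matrices are diagonal, \eqref{eq:protocol} describes ordinary quantizers with common randomness. We call such protocols \emph{classical}.

Two criteria serve to measure the cost of quantization. The \emph{Neyman-Pearson loss} $\LNP(D)$ is the infimum of $\epsilon\geq0$ for which some sequence of $D$-ary protocols satisfies
\begin{equation}\label{eq:NP}
p_{00}\to1\qquad\text{and}\qquad\limsup_{n\to\infty}\frac1n\log p_{0j}\leq-K_j+\epsilon,\quad j=1,\ldots,d.
\end{equation}
For $M=2$, let $\KB\defeq-\min_{0\leq\lambda\leq1}\log\bbE_0[e^{\lambda\ell}]$ be the Chernoff information. The \emph{Bayes loss} $\LB(D)$ is defined in the same way, with \eqref{eq:NP} replaced by
\begin{equation}\label{eq:B}
\limsup_{n\to\infty}\frac1n\log(p_{01}+p_{10})\leq-\KB+\epsilon.
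\end{equation}
By the theorems of Stein and Chernoff \cite{Cover}, the best centralized detector has $\epsilon=0$ in both cases.

For classical protocols, the optimal exponents reduce to a problem of quantizer design \cite{Tsi88}, and the loss in binary testing is of order $D^{-2}$ \cite{Poor88,Benitz89}. Entanglement is known to reduce the communication needed for certain modular sums \cite{Buhrman99}. Its effect on Fisher information is a central subject of quantum metrology \cite{Albarelli22}, and it has recently been studied in distributed testing of quantum data \cite{Doosti26,Chen26}. These works do not determine its effect on the error exponents of a fixed classical model.

In this paper, we find the order of $\log(1/\LNP(D))$ and $\log(1/\LB(D))$ over all protocols of the form \eqref{eq:protocol}. To our knowledge, neither a loss that decays faster than every power of $D$ nor a positive lower bound valid for all amounts of entanglement was previously known.

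\section{Preliminaries}\label{sec:pre}

\subsection{Decision rules based on estimated likelihood ratios}

Suppose that the fusion center computes estimates $\hat S_1,\ldots,\hat S_d$ from the messages, and set $S_0=\hat S_0=0$. For weights $v_{ij}\geq0$, the \emph{plug-in rule} selects the hypothesis with index
\begin{equation}\label{eq:plugin}
\argmin_{0\leq i\leq M-1}\hat V_i,\qquad\text{where}\quad\hat V_i\defeq\sum_{j\neq i}v_{ij}e^{\hat S_j},
\end{equation}
with ties going to the smallest index. A hyperplane argument, as in \cite{DOG}, shows that a single moment bound controls all the error probabilities at once.

\emph{\textbf{Property 1:} Suppose that $\bbE[\exp(\sum_{j}|\hat S_j-S_j|)\mid\bY=\by]\leq B$ for all $\by$. For every decision rule $\bdelta$, some randomization among at most $M(M-1)+1$ plug-in rules has error probabilities $p_{ij}\leq B\,p_{ij}(\bdelta)$ for all $i\neq j$.}

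\textbf{Proof:} Let $V_i\defeq\sum_{j\neq i}v_{ij}e^{S_j}$, so that $\bv^T\bp(\bdelta)=\bbE_0[\sum_i\delta_iV_i]\geq\bbE_0[\min_iV_i]$. Put $N_j\defeq\hat S_j-S_j$. If \eqref{eq:plugin} selects $i^*$, then
\[
V_{i^*}\leq e^{-\min_jN_j}\min_i\hat V_i\leq e^{\max_jN_j-\min_jN_j}\min_iV_i\leq e^{\sum_j|N_j|}\min_iV_i.
\]
Hence the error vector $\bp'$ of this plug-in rule satisfies $\bv^T\bp'\leq B\,\bv^T\bp(\bdelta)$.

There are finitely many plug-in rules, so the convex hull $\mathsf P$ of their error vectors is compact. If $B\bp(\bdelta)$ were outside $\mathsf P+\bbR_+^{M(M-1)}$, a strictly separating hyperplane would give $\bv\geq0$ with $\bv^T\bp'>B\,\bv^T\bp(\bdelta)$ for all $\bp'\in\mathsf P$. This is a contradiction. Carath\'eodory's theorem bounds the number of rules.\hfill$\blacksquare$

\subsection{The divergence lost at each sensor}

For positive definite matrices, let $\KL(\rho\|\sigma)\defeq\tr\rho(\log\rho-\log\sigma)$. We track this quantity as the sensors report one at a time, as in the amortization method of \cite{Wilde20}. Call a protocol \emph{regular} if $\rho$ is positive definite and $A_k^a(y)\geq\zeta I$ for some $\zeta>0$ and all $k,a,y$.

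Let $\mu\in\bbR^d$ be a probability vector. Starting from $\rho_0=\sigma_0^\mu=\rho$, define
\begin{equation}\label{eq:hybrid}
\rho_k\defeq\bigoplus_{a=1}^D\bbE_0\big[\tr_k\big(A_k^a(Y_k)\rho_{k-1}\big)\big],\qquad
\sigma_k^\mu\defeq\bigoplus_{a=1}^D\bbE_0\big[e^{\mu\cdot\ell(Y_k)}\tr_k\big(A_k^a(Y_k)\sigma^\mu_{k-1}\big)\big],
\end{equation}
where $\tr_k$ is the partial trace over the system of sensor $k$. Thus $\rho_k$ is the state under $\calH_0$ of the first $k$ messages and the systems not yet measured. The matrix $\sigma_k^\mu$ is the same object for the unnormalized density $\prod_{j\geq1}f_j^{\mu_j}$, and its trace is at most one. Both are positive definite in a regular protocol. The divergence lost at sensor $k$ is
\begin{equation}\label{eq:gap}
G_k(\mu)\defeq\sum_j\mu_jK_j+\KL(\rho_{k-1}\|\sigma_{k-1}^\mu)-\KL(\rho_k\|\sigma_k^\mu).
\end{equation}
Below, $d\mu$ denotes the uniform distribution on probability vectors.

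\emph{\textbf{Property 2:} Every regular protocol satisfies
\begin{equation}\label{eq:sumgap}
\sum_{k=1}^nG_k(\mu)\leq\sum_j\mu_j\big(nK_j+p_{00}\log p_{0j}\big)+\log2.
\end{equation}
Consequently, if $\int G_k(\mu)\,d\mu\geq g$ for every sensor of every regular $D$-ary protocol, then $\LNP(D)\geq g$.}

\textbf{Proof:} The sum telescopes to $n\sum_j\mu_jK_j-\KL(\rho_n\|\sigma_n^\mu)$. By H\"older's inequality, the mass that $\sigma_n^\mu$ gives to the decision $\calH_0$ is
\[
\bbE_0\big[\delta_0(\bY)e^{\sum_j\mu_jS_j}\big]\leq\prod_jp_{0j}^{\mu_j}.
\]
The remaining mass is at most one. A measurement cannot increase $\KL$ \cite{Petz03}, so $\KL(\rho_n\|\sigma_n^\mu)\geq-\log2-p_{00}\sum_j\mu_j\log p_{0j}$. This proves \eqref{eq:sumgap}.

Averaging over $\mu$ gives $ng\leq d^{-1}\sum_j(nK_j+p_{00}\log p_{0j})+\log2$. Any protocol becomes regular when $\rho$ and the $A_k^a$ are mixed with arbitrarily small multiples of the identity. By continuity at fixed $n$, the last inequality holds for every protocol with $p_{00}>0$. Then \eqref{eq:NP} implies $\epsilon\geq g$.\hfill$\blacksquare$

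\section{Characterization of Optimal Loss}\label{sec:res}

The results rest on two lemmas. The first states that entangled sensors can make their quantization errors cancel in the sum, even on the scale of large deviations.

\emph{\textbf{Lemma 1:} There are absolute constants $q_0$ and $C_0$ with the following property. Let $R>0$, let $q\geq\max\{20R,q_0\}$ be odd, and put
\begin{equation}\label{eq:gamma}
h\defeq\frac{4R}{q},\qquad\gamma\defeq16\,q\,e^{-\pi^2q/(12R)}+C_0\,e^{-q/12}.
\end{equation}
For every $n$, there are a state on $(\bbC^q)^{\otimes n}$ and local measurements indexed by $u\in[-R,R]$, with integer outcomes $|a|<q/2$, such that for all inputs $u_1,\ldots,u_n\in[-R,R]$,
\begin{equation}\label{eq:mgf}
\bbE\exp\Big|h\sum_{k=1}^na_k-\sum_{k=1}^nu_k\Big|\leq C\,n\,e^{n\gamma}.
\end{equation}
The constant $C$ depends only on $q$ and $R$.}

\textbf{Proof:} See Appendix~\ref{app:one}.

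Each message, taken alone, resembles the output of a dithered quantizer \cite{Gray93}. The use of quantum correlations to suppress noise in a sum goes back to spin squeezing \cite{Kitagawa93}. A small variance is not enough here, however, because decision errors are exponentially rare events. The state in Appendix~\ref{app:one} is designed to control the exponential moment.

For the second lemma, let $\Omega_T\defeq\{\omega\in\bbR_+^d:\sum_j\omega_j\leq T\}$, which has volume $|\Omega_T|=T^d/d!$. For a distribution $\nu$ of a single observation $Y$, define
\begin{equation}\label{eq:chi}
\chi(\nu,T)\defeq\sup_w\frac1{|\Omega_T|}\int_{\Omega_T}\big\|\bbE_\nu\big[e^{-\im\omega\cdot\ell(Y)}w(Y)\big]\big\|^2d\omega,
\end{equation}
where $w$ ranges over measurable maps into the unit ball of any finite-dimensional Hilbert space.

\emph{\textbf{Lemma 2:} Let $T,m>0$, and let $\nu$ be a probability distribution with $m\nu\leq P_0$. Every sensor of every regular $D$-ary protocol satisfies
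\begin{equation}\label{eq:lower}
\int G_k(\mu)\,d\mu\geq\frac{2\pi mT}{d}\,e^{-2\pi T}\Big(1-\sqrt{D\,\chi(\nu,T)}\Big)_+^2.
\end{equation}}

\textbf{Proof:} See Appendix~\ref{app:two}.

The dimension of the shared state does not appear in \eqref{eq:lower}. The proof shows that if little divergence is lost, then unitary operations selected by the message can reproduce the phase $e^{\im\omega\cdot\ell(Y)}$ for most $\omega\in\Omega_T$. With $D$ symbols, this is possible for only about $D$ orthogonal phase functions.

The first theorem applies to every criterion under which smaller error probabilities are preferred.

\emph{\textbf{Theorem 1:} Suppose that $|\ell_j|\leq R$ for all $j$. Let $q$, $\gamma$, and $C$ be as in Lemma 1, and let $D\geq q^d$. There are a shared state and $D$-ary sensor measurements such that, for every centralized decision rule $\bdelta$, some fusion rule achieves
\begin{equation}\label{eq:dominate}
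p_{ij}\leq(Cn)^d\,e^{nd\gamma}\,p_{ij}(\bdelta)\qquad\text{for all }i\neq j.
\end{equation}
The fusion center holds no quantum system, and it randomizes among at most $M(M-1)+1$ rules of the form \eqref{eq:plugin}.}

\textbf{Proof:} Use $d$ independent copies of the state in Lemma 1. In copy $j$, sensor $k$ has input $\ell_j(Y_k)$, and $\hat S_j$ is $h$ times the sum of the outcomes. Given $\bY$, the errors $\hat S_j-S_j$ are independent. Hence Property 1 applies with $B=(Cne^{n\gamma})^d$.\hfill$\blacksquare$

Thus each error exponent decreases by at most $d\gamma$, and the sensors need not know the criterion. The proof is unchanged if the sensors have different distributions. The next theorem gives matching bounds on the optimal loss.

\emph{\textbf{Theorem 2:} Consider the following two cases.\\
Case 1: $\ell$ is bounded, and under $\calH_0$ it has a density that is bounded away from zero on some cube in $\bbR^d$. Set $\alpha=1/d$.\\
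Case 2: under $\calH_0$, $\ell$ is a nondegenerate Gaussian vector, as it is for $M$ affinely independent signals in Gaussian noise. Set $\alpha=2/(3d)$.\\
In both cases there are $c_1,c_2>0$, depending only on the densities, such that for all large $D$,
\begin{equation}\label{eq:main}
\exp(-c_1D^\alpha)\leq\LNP(D)\leq\exp(-c_2D^\alpha).
\end{equation}
For $M=2$, the same holds for $\LB(D)$. The upper bounds are attained with a classical fusion center and with systems of dimension at most $D$ at the sensors.}

\textbf{Proof:} \emph{Upper bounds.} Let $q$ be the largest odd integer with $q^d\leq D$. Use the measurements of Theorem 1 with inputs $\bar\ell_j$, obtained by clipping $\ell_j$ to $[-R,R]$. Let $\eta$ be the largest of the numbers $e^RP_i(|\ell_j|>R)$ and $\bbE_0|\ell_j-\bar\ell_j|$ over all $i$ and $j$.

Decide $\calH_0$ if and only if $\hat S_j\leq nt_j$ for all $j$, where $t_j\defeq\bbE_0[\bar\ell_j]+2\gamma$. By \eqref{eq:mgf}, the event $|\hat S_j-\sum_k\bar\ell_j(Y_k)|>3n\gamma/2$ has vanishing probability. The law of large numbers then gives $p_{00}\to1$. Since $\bbE_j[e^{-\bar\ell_j}]\leq1+\eta$, we also have
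\[
p_{0j}\leq e^{nt_j}\,\bbE_j\big[e^{-\hat S_j}\big]\leq Cn\,e^{n(t_j+\gamma+\eta)}.
\]
As $t_j\leq-K_j+\eta+2\gamma$, it follows that
\begin{equation}\label{eq:upper}
\LNP(D)\leq3\gamma+2\eta.
\end{equation}
For $M=2$, let $\lambda^*$ attain the minimum that defines $\KB$, and decide by the sign of $\hat S_1$. Then $p_{10}\leq\bbE_0[e^{\lambda^*\hat S_1}]$ and $p_{01}\leq\bbE_1[e^{(\lambda^*-1)\hat S_1}]$. Both are at most $Cne^{n\gamma}(e^{-\KB}+\eta)^n$, so $\LB(D)\leq\gamma+e^{\KB}\eta$.

In Case 1, a fixed $R$ gives $\eta=0$ and $\gamma\leq e^{-cq}$ for some $c>0$ and all large $q$. In Case 2, $\ell$ is Gaussian under every hypothesis, so $\eta\leq e^{-cR^2}$ for large $R$. The choice $R=q^{1/3}$ makes both $\gamma$ and $\eta$ at most $\exp(-c'q^{2/3})$ for some $c'>0$.

\emph{Lower bound on $\LNP$.} Suppose that the law of $\ell$ under $\calH_0$ dominates $m$ times the uniform distribution on a cube $Q$. Reweighting $P_0$ by a function of $\ell$ gives a distribution $\nu$ with $m\nu\leq P_0$ under which $\ell$ is uniform on $Q$. In \eqref{eq:chi}, replace $w$ by its conditional mean given $\ell$. Plancherel's theorem then yields
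\[
\chi(\nu,T)\leq\frac{(2\pi)^d\,d!}{|Q|\,T^d}.
\]
Choose $T$ so that the right side equals $1/(4D)$. Lemma 2 and Property 2 give
\begin{equation}\label{eq:explicit}
\LNP(D)\geq\frac{\pi mT}{2d}\,e^{-2\pi T},\qquad T=2\pi\Big(\frac{4\,d!\,D}{|Q|}\Big)^{1/d}.
\end{equation}
In Case 1, keep $Q$ and $m$ fixed. In Case 2, center $Q$ at the mean of $\ell$ and give it side $r=D^{1/(3d)}$. Then $\log(1/m)=O(r^2)$ and $T=\Theta(r^2)$. This proves the lower bound in both cases.

\emph{Lower bound on $\LB$.} Let $\phi(\lambda)\defeq\log\bbE_0[e^{\lambda\ell}]$ and $\tilde f_\lambda\defeq f_0e^{\lambda\ell-\phi(\lambda)}$. The function $\phi$ is smooth, $\phi''>0$, and $0<\lambda^*<1$. The divergences
\[
\KL(\tilde f_\lambda\|f_0)=\lambda\phi'(\lambda)-\phi(\lambda),\qquad\KL(\tilde f_\lambda\|f_1)=(\lambda-1)\phi'(\lambda)-\phi(\lambda)
\]
both equal $\KB$ at $\lambda^*$, where the first has a positive derivative. Hence there are constants $c_3,c_4$ such that, for all small $\epsilon>0$, the choice $\lambda=\lambda^*-c_3\epsilon$ gives
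\[
\KL(\tilde f_\lambda\|f_0)<\KB-\epsilon,\qquad\KL(\tilde f_\lambda\|f_1)\leq\KB+c_4\epsilon.
\]
Suppose that a sequence of protocols satisfies \eqref{eq:B} for such an $\epsilon$. Fix $t$ strictly between $\KL(\tilde f_\lambda\|f_0)$ and $\KB-\epsilon$. If the observations have density $\tilde f_\lambda$, the probability of deciding $\calH_1$ is at most
\[
\Pr\Big\{\sum_k\log\frac{\tilde f_\lambda}{f_0}(Y_k)>nt\Big\}+e^{nt}p_{10}\longrightarrow0.
\]
The same protocols therefore have Neyman-Pearson loss at most $(1+c_4)\epsilon$ for the pair $(\tilde f_\lambda,f_1)$. This pair has log-likelihood ratio $(1-\lambda)\ell+\phi(\lambda)$. It falls under the same case of the theorem, with constants that are uniform for $\lambda$ near $\lambda^*$. Applying \eqref{eq:explicit} to it gives $\epsilon\geq\exp(-O(D^\alpha))$.\hfill$\blacksquare$

In Case 1, Theorem 2 also shows that the rate in Theorem 1 is optimal. Suppose that \eqref{eq:dominate} could be achieved with the factor $e^{n\epsilon+o(n)}$, where $\epsilon>0$. Apply it to the rule that selects $\calH_0$ when $S_j\leq n(-K_j+2R\sqrt\epsilon)$ for all $j$. By Hoeffding's inequality, this rule has $1-p_{00}\leq de^{-2n\epsilon}$. It follows that $\LNP(D)\leq\epsilon+2R\sqrt\epsilon$, so $\epsilon\geq\exp(-O(D^{1/d}))$.

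For comparison, the familiar polynomial bound for classical protocols can be read from \eqref{eq:sumgap}. Give the common randomness to the fusion center and condition on it. Let $z_a$ be the log-likelihood ratio vector of message $a$ at sensor $k$, and put $u=\ell(Y_k)-z_{a_k}$. When $\mu$ is the $j$th unit vector, $G_k(\mu)=\bbE_0[e^{u_j}-1-u_j]$. There are only $D$ vectors $z_a$, so in both cases $\|u\|\geq cD^{-1/d}$ with probability bounded away from zero. Summing over $j$ shows that the classical loss is at least of order $D^{-2/d}$. Table~\ref{tab:bits} states these results in bits.

\begin{table}[ht]
\centering
\caption{Bits per sensor needed for Neyman-Pearson loss $\epsilon$, up to an additive constant}
\label{tab:bits}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{lcc}
\hline
Model & Common randomness & Entanglement\\
\hline
Bounded (Case 1) & at least $\frac{M-1}{2}\log_2\frac1\epsilon$ & $(M-1)\log_2\log\frac1\epsilon$\\
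Gaussian (Case 2) & at least $\frac{M-1}{2}\log_2\frac1\epsilon$ & $\frac{3(M-1)}{2}\log_2\log\frac1\epsilon$\\
\hline
\end{tabular}
\end{table}

Likelihood ratios are sufficient for every criterion involving error probabilities \cite{DOG}. The following corollary of Lemma 2 shows that entanglement cannot compress them without loss. It requires only the assumptions of Section~\ref{sec:prob}.

\emph{\textbf{Corollary:} $\LNP(D)=0$ if and only if the law of $\ell(Y_1)$ is supported on at most $D$ points.}

\textbf{Proof:} If there are at most $D$ points, each sensor sends $\ell(Y_k)$. Otherwise, there are $D+1$ disjoint sets of values of $\ell$ with positive probability. Let $\nu$ be the equal mixture of the corresponding conditional distributions under $P_0$. Then $m\nu\leq P_0$ for some $m>0$. Let $Y$ and $Y'$ be independent with law $\nu$. Expanding the square in \eqref{eq:chi} gives
\[
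\chi(\nu,T)\leq\bbE\bigg|\frac1{|\Omega_T|}\int_{\Omega_T}e^{\im\omega\cdot(\ell(Y)-\ell(Y'))}d\omega\bigg|.
\]
By the Riemann-Lebesgue lemma and dominated convergence, the right side tends to $\Pr\{\ell(Y)=\ell(Y')\}\leq1/(D+1)$ as $T\to\infty$. Hence \eqref{eq:lower} is positive for some finite $T$, and Property 2 applies.\hfill$\blacksquare$

\section{Numerical Examples}

In the first example, $f_0$ and $f_1$ are Gaussian densities with unit variance and means $0$ and $\theta>0$, so that $\ell$ has variance $\theta^2$. Put $X\defeq\pi^2D/\theta$. In \eqref{eq:upper}, the choice $R=\theta(X/6)^{1/3}$ makes both $\log(1/\gamma)$ and $\log(1/\eta)$ asymptotic to $\frac12(X/6)^{2/3}$. In \eqref{eq:explicit}, an interval $Q$ of length $4\theta X^{1/3}$ gives $\log(1/m)\sim2X^{2/3}$ and $2\pi T=4X^{2/3}$. Therefore, as $D\to\infty$,
\begin{equation}\label{eq:gauss}
0.15-o(1)\leq\frac{\log(1/\LNP(D))}{(\pi^2D/\theta)^{2/3}}\leq6+o(1).
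\end{equation}
For classical protocols, the numerator is at most $2\log D+O(1)$.

In the second example, each sensor observes a bit through the two binary channels used in \cite[Sec.~IV]{DOG}. If both channels turn $0$ into $1$ with probability $0.4$ and $1$ into $0$ with probability $0.1$, the likelihood ratio takes the values $1/36$, $3/8$, and $81/16$. By the corollary, three symbols incur no loss. One bit incurs a loss that stays bounded away from zero however much entanglement is shared. If the two channels have crossover probabilities $(0.3,0.4)$ and $(0.2,0.25)$, the values are $5/28$, $5/8$, $15/7$, and $15/2$, and zero loss requires four symbols.

\section{Concluding Remarks}

Replacing common randomness by entanglement changes the quantization loss in distributed detection from exponentially small to doubly exponentially small in the number of bits per sensor. No protocol does better, and the alphabet needed for zero loss is the same as in the classical case. The entanglement need not extend over the whole network. Using Lemma 1 independently on groups of a fixed size $n_0$, with $\log(Cn_0)\leq n_0\gamma$, only replaces $\gamma$ by $2\gamma$.

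The construction assumes noiseless states and measurements, and its constants have not been optimized. We have not determined whether the ratio in \eqref{eq:gauss} converges. The exact loss for a fixed small alphabet, such as $D=2$, also remains open.

\appendices

\section{Proof of Lemma 1}\label{app:one}

\emph{Construction.} Index the coordinates of $\bbC^q$ by $\calI\defeq\{-(q-1)/2,\ldots,(q-1)/2\}$. Let $e_l\defeq(q^{-1/2}e^{2\pi\im la/q})_{a\in\calI}$, $l\in\calI$, be the Fourier basis. For real $x$ and complex $z$, define a unitary $U_x$ and a vector $\psi_z$ by
\[
U_xe_l\defeq e^{-2\pi\im lx/q}e_l,\qquad
\psi_z\defeq\sum_{l\in\calI}\exp\Big(-\frac q{4\pi}\Big(\frac{2\pi l}q-z\Big)^2\Big)e_l.
\]
Entry $a$ of $U_x\psi_z$ equals $F_z(a-x)$, where
\begin{equation}\label{eq:F}
F_z(y)\defeq q^{-1/2}\sum_{l\in\calI}\exp\Big(-\frac q{4\pi}\Big(\frac{2\pi l}q-z\Big)^2\Big)e^{2\pi\im ly/q}.
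\end{equation}
Put $\tau\defeq h/2\leq1/10$, $\kappa\defeq\pi/(3\tau)$, and $\beta\defeq8qe^{-\kappa\pi/2}=8qe^{-\pi^2q/(12R)}$. The sensors share $\Psi/\|\Psi\|$, where
\begin{equation}\label{eq:state}
\Psi\defeq\int_{\bbR}e^{-n\beta\cosh(\kappa z)}\,\psi_z^{\otimes n}\,dz.
\end{equation}
Sensor $k$ applies $U_{x_k}$ with $x_k\defeq u_k/h\in[-q/4,q/4]$. It then measures in the coordinate basis and reports the outcome $a_k\in\calI$.

\emph{Step 1: One sensor.} For real $z$, $|t|\leq\tau$, and $|x|\leq q/4$, let $\varphi(z,t,x)$ be the vector with entries $e^{ty}F_{z+\im t}(y)$, where $y=a-x$ and $a\in\calI$. Note that $|y|\leq3q/4$. We claim that, for an absolute constant $C_1$ and $q\geq q_0$,
\begin{equation}\label{eq:local}
\frac{\|\varphi(z,t,x)\|}{\|\psi_0\|}\leq
\begin{cases}
\exp(C_1e^{-q/12}),&|z|\leq\pi/2,\\
e^q,&z\in\bbR.
\end{cases}
\end{equation}
Each term of the sum in $F_{z+\im t}$ has modulus at most $e^{qt^2/(4\pi)}$. Thus $\|\varphi\|\leq qe^{0.08q}\leq e^q$. Since $\|\psi_0\|\geq1$, the second bound follows.

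Now let $|z|\leq\pi/2$, and extend the sum in \eqref{eq:F} to all integers $l$. The added terms have $|2\pi l/q-z|\geq\pi/2$ and decrease geometrically. They change $e^{ty}F_{z+\im t}(y)$ by
\[
O\Big(\exp\Big(-q\Big(\frac\pi{16}-\frac{3|t|}4-\frac{t^2}{4\pi}\Big)\Big)\Big)=O(e^{-0.09q}).
\]
By Poisson summation, the extended expression equals
\[
\sum_{r\in\mathbb Z}e^{-\pi(y+rq)^2/q}\,e^{\im z(y+rq)}\,e^{-trq}.
\]
For $r\neq0$ we have $|y+rq|\geq|r|q/4$, so term $r$ has modulus at most $e^{-q|r|(\pi/16-1/10)}$. Hence
\[
e^{ty}F_{z+\im t}(y)=e^{-\pi y^2/q}e^{\im zy}+O(e^{-0.09q}),
\]
with an absolute implied constant. A second Poisson summation, together with $|a-x|\geq q/4$ for $a\notin\calI$, gives
\[
\sum_{a\in\calI}e^{-2\pi(a-x)^2/q}=\sqrt{q/2}\,\big(1+O(e^{-\pi q/8})\big).
\]
Therefore $\|\varphi(z,t,x)\|=(q/2)^{1/4}(1+O(e^{-q/12}))$. This applies in particular to $\psi_0=\varphi(0,0,0)$, which proves \eqref{eq:local}.

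\emph{Step 2: Shifting the contour.} Fix $t=\pm\tau$. The outcome probabilities are the squared moduli of the entries of $\bigotimes_kU_{x_k}\Psi/\|\Psi\|$. Thus
\begin{equation}\label{eq:ratio}
\bbE\exp\Big(2t\sum_k(a_k-x_k)\Big)=\frac{\|\Phi\|^2}{\|\Psi\|^2},
\end{equation}
where entry $\ba$ of $\Phi$ is
\[
\int_{\bbR}e^{-n\beta\cosh(\kappa z)}\prod_ke^{t(a_k-x_k)}F_z(a_k-x_k)\,dz.
\]
The integrand is entire. In the strip $|\operatorname{Im}z|\leq\tau$, the product is bounded, and $\operatorname{Re}\cosh(\kappa z)\geq\frac12\cosh(\kappa\operatorname{Re}z)$ because $\kappa\tau=\pi/3$. We may therefore move the contour to $\bbR+\im t$, which gives
\[
\|\Phi\|\leq\int_{\bbR}e^{-\frac{n\beta}2\cosh(\kappa z)}\prod_k\|\varphi(z,t,x_k)\|\,dz.
\]
For $|z|>\pi/2$, the choice of $\beta$ ensures that $\frac\beta4\cosh(\kappa z)\geq q$. Using both parts of \eqref{eq:local}, we obtain
\begin{equation}\label{eq:num}
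\|\Phi\|\leq\|\psi_0\|^n\exp\big(nC_1e^{-q/12}\big)\int_{\bbR}e^{-\frac\beta4\cosh(\kappa z)}dz.
\end{equation}
The last integral is finite and does not depend on $n$.

\emph{Step 3: Normalization.} For real $z$, the Fourier coefficients of $\psi_z$ are positive, so $\langle\psi_0,\psi_z\rangle>0$. The function $-\beta\cosh(\kappa z)+\log\langle\psi_0,\psi_z\rangle$ is smooth and even. On $[-1,1]$ it is therefore at least $-\beta+2\log\|\psi_0\|-C_2z^2$, where $C_2\geq0$ depends only on $q$ and $R$. Restricting a positive integral to $|z|\leq n^{-1/2}$ yields
\begin{equation}\label{eq:den}
\|\Psi\|\geq\frac{\langle\psi_0^{\otimes n},\Psi\rangle}{\|\psi_0\|^n}\geq2e^{-C_2}\,n^{-1/2}\,e^{-n\beta}\,\|\psi_0\|^n.
\end{equation}
By \eqref{eq:num} and \eqref{eq:den}, the ratio in \eqref{eq:ratio} is at most a constant times $n\exp(n(2\beta+2C_1e^{-q/12}))$. Since $2t=\pm h$, adding the bounds for the two signs proves \eqref{eq:mgf} with $C_0=2C_1$.\hfill$\blacksquare$

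\section{Proof of Lemma 2}\label{app:two}

Step 1 follows Petz's proof of the monotonicity of relative entropy \cite{Petz03}, with the resolvent remainder used by Carlen and Vershynina \cite{Carlen20}. Related estimates for complex powers of modular operators appear in \cite{Gao21}. The size of the message alphabet enters in Step 3.

Fix $k$ and $\mu$, and write $\rho=\rho_{k-1}$, $\sigma=\sigma^\mu_{k-1}$, and $A^a=A_k^a$. Denote the blocks of $\rho_k$ and $\sigma_k^\mu$ in \eqref{eq:hybrid} by $\rho'_a$ and $\sigma'_a$. In tensor products, the first factor is the system of sensor $k$ and the second consists of all other registers. Matrices carry the Hilbert-Schmidt norm.

\emph{Step 1: Resolvents.} On matrix-valued functions of the observation, use the inner product $\langle\varphi,\varphi'\rangle\defeq\bbE_0[\tr\varphi(Y)^\dagger\varphi'(Y)]$. On $D$-tuples $\eta=(\eta_a)$ of matrices acting on the second factor, use $\sum_a\tr\eta_a^\dagger\eta'_a$. Define unit vectors and positive operators on these two spaces by
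\begin{align*}
\xi(y)&\defeq\rho^{1/2},&(\Delta\varphi)(y)&\defeq e^{\mu\cdot\ell(y)}\,\sigma\,\varphi(y)\,\rho^{-1},\\
\xi'_a&\defeq(\rho'_a)^{1/2},&(\Delta'\eta)_a&\defeq\sigma'_a\,\eta_a\,(\rho'_a)^{-1}.
\end{align*}
The operator $\Delta$ may be unbounded, but it acts on a finite-dimensional space at each $y$. Definition \eqref{eq:gap} now reads
\begin{equation}\label{eq:modular}
G_k(\mu)=-\langle\xi,(\log\Delta)\xi\rangle+\langle\xi',(\log\Delta')\xi'\rangle.
\end{equation}
Every $\eta$ can be written uniquely as $\eta_a=b_a(\rho'_a)^{1/2}$. Define the linear map
\[
(W\eta)(y)\defeq B(y)\rho^{1/2},\qquad B(y)\defeq\sum_aA^a(y)\otimes b_a.
\]
The map $(b_a)\mapsto B(y)$ is unital and completely positive. The Kadison-Schwarz inequality therefore gives $B^\dagger B\leq\sum_aA^a\otimes b_a^\dagger b_a$ and $BB^\dagger\leq\sum_aA^a\otimes b_ab_a^\dagger$. Hence
\begin{align*}
\|W\eta\|^2&=\bbE_0[\tr\rho B^\dagger B]\leq\sum_a\tr\rho'_ab_a^\dagger b_a=\|\eta\|^2,\\
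\langle W\eta,\Delta W\eta\rangle&=\bbE_0[e^{\mu\cdot\ell}\tr\sigma BB^\dagger]\leq\sum_a\tr\sigma'_ab_ab_a^\dagger=\langle\eta,\Delta'\eta\rangle.
\end{align*}
We also have $W\xi'=\xi$ and $\langle\xi,W\eta\rangle=\langle\xi',\eta\rangle$.

For $t>0$, let $r_t\defeq(\Delta+t)^{-1}\xi-W(\Delta'+t)^{-1}\xi'$. Expanding the quadratic form and using these relations gives
\[
t\|r_t\|^2\leq\langle r_t,(\Delta+t)r_t\rangle\leq\langle\xi,(\Delta+t)^{-1}\xi\rangle-\langle\xi',(\Delta'+t)^{-1}\xi'\rangle.
\]
Insert $-\log x=\int_0^\infty\big((x+t)^{-1}-(1+t)^{-1}\big)dt$ in \eqref{eq:modular}. Fubini's theorem applies because $\bbE_0|\ell_j|<\infty$, and we obtain
\begin{equation}\label{eq:resolvent}
G_k(\mu)\geq\int_0^\infty t\,\|r_t\|^2\,dt.
\end{equation}

\emph{Step 2: From resolvents to phases.} Fix $y$. The spectral decompositions of $\Delta$ at $y$ and of $\Delta'$ give finitely many numbers $\lambda_l>0$ and matrices $c_l$ such that
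\[
t\,r_t(y)=\sum_l\frac{t}{\lambda_l+t}\,c_l,\qquad
E_s(y)\defeq\big(\Delta^{\im s}\xi-W(\Delta')^{\im s}\xi'\big)(y)=\sum_l\lambda_l^{\im s}c_l.
\]
Here $\sum_lc_l=0$, because $W\xi'=\xi$. As a function of $v=\log t$, the matrix $t\,r_t(y)$ thus decays exponentially at both ends. Its derivative is $\sum_l\frac14\operatorname{sech}^2(\frac{v-\log\lambda_l}2)\,c_l$, whose Fourier transform is $\frac{\pi s}{\sinh\pi s}E_s(y)$. Plancherel's theorem turns \eqref{eq:resolvent} into
\begin{equation}\label{eq:phases}
G_k(\mu)\geq\frac\pi2\int_{\bbR}\frac{\bbE_0\|E_s(Y)\|^2}{\sinh^2(\pi s)}\,ds\geq2\pi e^{-2\pi T}\int_0^T\bbE_0\|E_s(Y)\|^2\,ds.
\end{equation}

Each nonzero $\omega\in\Omega_T$ has a unique representation $\omega=s\mu$. Write $E_\omega$ for the corresponding $E_s$. Explicitly,
\begin{equation}\label{eq:E}
E_\omega(y)=e^{\im\omega\cdot\ell(y)}\zeta_\omega-\sum_{a=1}^D\big(A^a(y)\otimes b_a(\omega)\big)\rho^{1/2},
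\end{equation}
where $\zeta_\omega\defeq\sigma^{\im s}\rho^{1/2-\im s}$ has norm one and each $b_a(\omega)\defeq(\sigma'_a)^{\im s}(\rho'_a)^{-\im s}$ is unitary. The uniform distribution on $\Omega_T$ has density $d\cdot s^{d-1}/T^d\leq d/T$ with respect to $ds\,d\mu$. Averaging \eqref{eq:phases} over $\mu$ and using $P_0\geq m\nu$, we get
\begin{equation}\label{eq:avg}
\int G_k(\mu)\,d\mu\geq\frac{2\pi mT}d\,e^{-2\pi T}\,\frac1{|\Omega_T|}\int_{\Omega_T}\bbE_\nu\|E_\omega(Y)\|^2\,d\omega.
\end{equation}

\emph{Step 3: Counting frequencies.} Let $w_a(y)\defeq(A^a(y)\otimes I)\rho^{1/2}$. These matrices do not depend on $\omega$, since $\rho$ is the state under $\calH_0$. They satisfy $\sum_a\|w_a(y)\|^2\leq1$, because $\sum_aA^a(y)^2\leq I$. Put $\hat w_a(\omega)\defeq\bbE_\nu[e^{-\im\omega\cdot\ell(Y)}w_a(Y)]$. By Jensen's inequality and \eqref{eq:E},
\begin{equation}\label{eq:jensen}
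\bbE_\nu\|E_\omega\|^2\geq\big\|\bbE_\nu[e^{-\im\omega\cdot\ell}E_\omega]\big\|^2=\Big\|\zeta_\omega-\sum_a(I\otimes b_a(\omega))\hat w_a(\omega)\Big\|^2.
\end{equation}
Since the $b_a(\omega)$ are unitary, the Cauchy-Schwarz inequality gives
\[
\Big\|\sum_{a=1}^D(I\otimes b_a(\omega))\hat w_a(\omega)\Big\|^2\leq D\sum_{a=1}^D\|\hat w_a(\omega)\|^2.
\]
By \eqref{eq:chi} with $w=(w_1,\ldots,w_D)$, the right side has average at most $D\chi(\nu,T)$ over $\Omega_T$. As $\|\zeta_\omega\|=1$, the triangle inequality in $L^2(\Omega_T)$ shows that the average of \eqref{eq:jensen} is at least $(1-\sqrt{D\chi(\nu,T)})_+^2$. Substituting this in \eqref{eq:avg} proves \eqref{eq:lower}.\hfill$\blacksquare$

\begin{thebibliography}{16}

\bibitem{DOG}
B.~Dulek, C.~Ozturk, and S.~Gezici, ``Optimal decision rules for simple hypothesis testing under general criterion involving error probabilities,'' arXiv:1811.12445, 2018.

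\bibitem{Tsi93}
J.~N. Tsitsiklis, ``Extremal properties of likelihood-ratio quantizers,'' \emph{IEEE Trans. Commun.}, vol.~41, no.~4, pp.~550--558, 1993.

\bibitem{Cover}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Tsi88}
J.~N. Tsitsiklis, ``Decentralized detection by a large number of sensors,'' \emph{Math. Control Signals Syst.}, vol.~1, pp.~167--182, 1988.

\bibitem{Poor88}
H.~V. Poor, ``Fine quantization in signal detection and estimation,'' \emph{IEEE Trans. Inf. Theory}, vol.~34, no.~5, pp.~960--972, 1988.

\bibitem{Benitz89}
G.~R. Benitz and J.~A. Bucklew, ``Asymptotically optimal quantizers for detection of i.i.d. data,'' \emph{IEEE Trans. Inf. Theory}, vol.~35, no.~2, pp.~316--325, 1989.

\bibitem{Buhrman99}
H.~Buhrman, W.~van Dam, P.~H{\o}yer, and A.~Tapp, ``Multiparty quantum communication complexity,'' \emph{Phys. Rev. A}, vol.~60, pp.~2737--2741, 1999.

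\bibitem{Albarelli22}
F.~Albarelli and R.~Demkowicz-Dobrza\'nski, ``Probe incompatibility in multiparameter noisy quantum metrology,'' \emph{Phys. Rev. X}, vol.~12, 011039, 2022.

\bibitem{Doosti26}
M.~Doosti, R.~Sweke, and C.~Wadhwa, ``Distributed quantum property testing with communication constraints,'' arXiv:2604.05962, 2026.

\bibitem{Chen26}
K.~Chen, M.~Doosti, R.~Sweke, and C.~Wadhwa, ``Distributed quantum property testing with quantum carrier pigeons,'' arXiv:2609.08864, 2026.

\bibitem{Wilde20}
M.~M. Wilde, M.~Berta, C.~Hirche, and E.~Kaur, ``Amortized channel divergence for asymptotic quantum channel discrimination,'' \emph{Lett. Math. Phys.}, vol.~110, pp.~2277--2336, 2020.

\bibitem{Petz03}
D.~Petz, ``Monotonicity of quantum relative entropy revisited,'' \emph{Rev. Math. Phys.}, vol.~15, pp.~79--91, 2003.

\bibitem{Gray93}
R.~M. Gray and T.~G. Stockham, ``Dithered quantizers,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, no.~3, pp.~805--812, 1993.

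\bibitem{Kitagawa93}
M.~Kitagawa and M.~Ueda, ``Squeezed spin states,'' \emph{Phys. Rev. A}, vol.~47, pp.~5138--5143, 1993.

\bibitem{Carlen20}
E.~A. Carlen and A.~Vershynina, ``Recovery map stability for the data processing inequality,'' \emph{J. Phys. A}, vol.~53, 035204, 2020.

\bibitem{Gao21}
L.~Gao and M.~M. Wilde, ``Recoverability for optimized quantum $f$-divergences,'' \emph{J. Phys. A}, vol.~54, 385302, 2021.

\end{thebibliography}

\end{document}
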